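\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rcv}{\widehat{R}_{CV}}
\newcommand{\Rn}{\widetilde{R}_{n}}

\begin{document}

\title{A short proof of the concentration of cross-validation\\ for stable predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Cornec's concentration inequalities for
the cross-validation estimate of the risk of an algorithm that is stable with
high probability. Exchanging one test observation with a fresh one yields a
recursion for the tail probability, and an induction solves it. No martingale
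and no bounded difference inequality is used.

\bigskip

\noindent The argument covers every symmetric cross-validation procedure and
needs only weak stability. For stability level $\beta$ in the uniform distance,
it lowers the scale of the deviations from $\sqrt{n}\,(\beta+1/n)$ to
$\sqrt{\beta+1/n}$. The term $1/n$ is tacit in the original statement, and we
show that it cannot be omitted.
\end{abstract}

\section{Introduction and motivation}

\noindent A learning algorithm turns $n$ independent observations into a
predictor. The risk $\Rn$ of this predictor depends on the unknown distribution
of the data and has to be estimated. Cross-validation sets aside a fraction
$p_n$ of the observations, trains on the others, and averages the test error
over several splits. How far can the resulting estimate $\Rcv$ be from $\Rn$?

\bigskip

\noindent Stability answers this question without reference to the size of the
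class of predictors. The approach goes back to Rogers, Devroye and Wagner
\cite{RW78,DW79}. Bousquet and Elisseeff \cite{BE02} deduced exponential bounds
for uniformly stable algorithms from McDiarmid's inequality \cite{McD89}. Kutin
and Niyogi \cite{KN02} allowed stability to fail on an exceptional set of
samples, using Kutin's extension \cite{Kut02} of that inequality. Cornec
\cite{Cor10} carried this over to all symmetric cross-validation procedures.

\bigskip

\noindent In his setting, removing the test set moves the loss function by less
than $\beta=\lambda(2p_n)^{\alpha}$, except with probability $\delta$. His main
theorem \cite[Theorem 20, ``Cross-validation strong stability'']{Cor10} states
that
\begin{equation}\label{C1}
\Pr(|\Rcv-\Rn|\geq\varepsilon+\beta)\leq2\exp(-2np_n\varepsilon^2)+\delta
\end{equation}
and, if the move is measured in the uniform distance, that for $\alpha'>0$
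\begin{equation}\label{C2}
\Pr(|\Rcv-\Rn|\geq\varepsilon+\delta+\beta)\leq
4\Big(\exp\Big(-\frac{\varepsilon^2}{8n(5\beta+\alpha')^2}\Big)
+\frac{n}{\alpha'}\,\delta'\Big).
\end{equation}
Here $\delta'=\delta+(n+1)\delta_{n+1,1/(n+1)}$ also counts failures of
leave-one-out stability on samples of size $n+1$. The theorem ends with the
special case $\alpha'=5\beta$. The difficulty lies in (\ref{C2}), which is
informative even when the test set is a single point.

One correction is needed. The proof in \cite{Cor10} bounds by $5\beta$ a sum of
nonnegative terms, one of which is $1/n$. It therefore presupposes
$5\beta\geq1/n$, and (\ref{C2}) is false without a condition of this kind
(Example \ref{ex}). We obtain (\ref{C2}), with the same constants, under the
weaker condition $5\beta+\alpha'\geq1/n$.

\bigskip

\noindent Our \textbf{main result} is a direct proof of a stronger inequality,
which holds for every $\beta$:
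\[
\Pr(|\Rcv-\Rn|\geq\varepsilon+\beta)\leq
4\exp\Big(-\frac{\varepsilon^2}{16\beta+2/n}\Big)+(2n+1)\delta.
\]
A martingale proof reveals the observations one at a time, and has to control
the conditional probability of the exceptional set along the way. We compare
just two samples, so a union bound over two events is enough. Table \ref{chart}
lists what is saved.

\begin{table}[ht]
\begin{center}\small
\begin{tabular}{lll}\hline
 & \cite{Cor10} & this article\\\hline\hline
imported inequality & Kutin's extension of McDiarmid's & none\\
expectation of $\Rcv-\Rn$ & bounded in a separate step & not needed\\
stability assumed & strong, at sizes $n$ and $n+1$ & weak, at size $n$\\
weak stability & second inequality, second proof & same proof\\\hline
\end{tabular}
\end{center}
\caption{Ingredients of the proof for the uniform distance}\label{chart}
\end{table}

\noindent The method has two sources. The antisymmetry identity for exchangeable
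pairs is due to Stein \cite{Ste86}, and Chatterjee \cite{Cha07} turned it into a
tool for concentration. For $\delta=0$, our Lemma \ref{tail} follows from
\cite[Theorem 1.5]{Cha07}, whose tail bound requires an almost sure hypothesis.
The idea of iterating an inequality between tail probabilities, instead of
bounding a Laplace transform, is taken from the work of Arratia and Baxendale
\cite{AB15} on size bias couplings; see \cite{CGJ18} for unbounded couplings.
Exchanging an observation with a fresh one is also classical in the study of
stability \cite{BE02}. What we add is the combination of these ideas, under
which the exceptional set costs only an additive term at each step. For the easy
inequality (\ref{C1}) we keep Cornec's decomposition and argument.

\bigskip

\noindent Among later works, the closest is that of Feldman and Vondr\'ak
\cite{FV18}. They reach the scale $\sqrt{\beta+1/n}$ for the training error when
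there is no exceptional set, by making a differentially private selection among
many independent samples. In that setting sharper rates are now known
\cite{FV19,BKZ20,NN26}, and we do not improve on them. Other versions of
McDiarmid's inequality with an exceptional set are given in \cite{War16,Com15};
they rest on martingales or on McDiarmid's inequality itself. Exponential bounds
for cross-validation under other hypotheses can be found in
\cite{AS17,AV22,Lei25}.

\bigskip

\noindent Section 2 fixes the notation. Section 3 contains the tail lemma, the
main theorem and its consequences. The appendix proves Hoeffding's lemma, which
serves only for (\ref{C1}).

\section{Notations and definitions}

\subsection{Cross-validation}

\noindent The learning set $\D_n=(Z_1,\ldots,Z_n)$ consists of independent
variables $Z_i=(X_i,Y_i)$ with law $\PP$ on a space $\mathcal{Z}$. Its empirical
measure is $\PP_n$, and $\mu f$ stands for $\int f\,d\mu$. All the functions and
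events below are assumed measurable.

A training vector is an element $U$ of $\{0,1\}^n$. The indices with $U_i=1$ are
used for training, and the others are the test indices. We write $\PP^{ts}_U$
for the empirical measure of the test observations. Given an algorithm $\Phi$
and a loss $L$, let
\[
\psi_U(x,y):=L\big(y,\Phi(x,(Z_i)_{i:U_i=1})\big),
\]
and let $\psi_n$ be the same function for the predictor trained on all of
$\D_n$.

\begin{definition}[Risk and cross-validation estimator]
Let $\Q$ be a distribution on training vectors, and let $\E_U$ denote the
average over $U\sim\Q$, everything else being fixed. Then
\[
\Rn:=\PP\psi_n,\qquad \Rcv:=\E_U\,\PP^{ts}_U\psi_U.
\]
\end{definition}

\noindent Leave-one-out, $k$-fold and leave-$\nu$-out cross-validation are
obtained by taking $\Q$ uniform on the corresponding splits.

\subsection{Stability}

\noindent We compare loss functions by means of
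\[
d_e(f,g)=|\PP(f-g)|,\qquad d_1(f,g)=\PP|f-g|,\qquad
d_\infty(f,g)=\sup_{\mathcal{Z}}|f-g|,
\]
which satisfy $d_e\leq d_1\leq d_\infty$. For $\lambda,\alpha\geq0$ and test
sets of size $np_n$, put $\beta:=\lambda(2p_n)^\alpha$.

\begin{definition}[Cross-validation stability]
Call a learning set \emph{good} if $d(\psi_U,\psi_n)<\beta$ for every $U$ in the
support of $\Q$. The algorithm is \emph{weakly} $(\lambda,\delta,d,\Q)$ stable
if $\D_n$ is good with probability at least $1-\delta$. It is \emph{strongly}
$(\lambda,\delta,d,\Q)$ stable if this holds with the last observation fixed at
any value $z\in\mathcal{Z}$.
\end{definition}

\noindent Integrating over $z$ shows that strong stability implies weak
stability. In \cite{Cor10}, $\delta$ is written $\delta_{n,p_n}$, and $2p_n$
appears as the total variation norm of the difference between $\PP_n$ and the
empirical measure of the training set. Ties can only decrease this norm, so the
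hypothesis of \cite{Cor10} implies ours in all cases.

\section{Results for risk assessment}

\subsection{Hypotheses $\mathcal{H}$}

\noindent The loss takes values in $[0,1]$, and $d$ is one of
$d_e,d_1,d_\infty$. Every test set has $np_n\geq1$ elements. The procedure is
symmetric: under $\Q$, all indices have the same probability of being a test
index. This probability must be $p_n$, so that
\begin{equation}\label{sym}
\E_U\,\PP^{ts}_U=\PP_n.
\end{equation}

\subsection{Strong and weak stability}

\noindent We begin with the tail bound that takes the place of Kutin's theorem.

\begin{lemma}[Tail recursion]\label{tail}
Let $S,S',\xi$ be random variables in $[-1,1]$, and let $c>0$. Suppose that
$(S,S',\xi)$ has the same law as $(S',S,-\xi)$, that $\E(\xi\mid S)=S$, and that
$\Pr(|S-S'|>c)\leq2\delta$. Then, for all $t\geq0$,
\[
\Pr(|S|>t)\leq4e^{-t^2/(2c)}+2\delta/c.
\]
\end{lemma}

\noindent{\bfseries Proof}

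\noindent Let $F(t):=\Pr(S>t)$. The equality in law gives
$\E(\xi1_{\{S>t,\,S'>t\}})=0$ and $\Pr(S-S'>c)\leq\delta$. Hence
\begin{align*}
tF(t)\leq\E(S1_{\{S>t\}})=\E(\xi1_{\{S>t\}})&=\E(\xi1_{\{S>t\geq S'\}})\\
&\leq\Pr(S>t\geq S')\leq F(t)-F(t+c)+\delta,
\end{align*}
because $S>t\geq S'$ forces $t<S\leq t+c$ or $S-S'>c$. Since $1-t\leq e^{-t}$,
\[
F(t+c)\leq e^{-t}F(t)+\delta.
\]
It follows that, for all $t\geq0$,
\[
F(t)\leq e^{-t(t-c)/(2c)}+\delta t/c.
\]
Indeed, the right side is at least $1$ on $[0,c]$, and the recursion carries the
bound from $t$ to $t+c$. Now $F(t)=0$ for $t>1$, and $e^{t/2}<2$ for $t\leq1$.
Thus $F(t)\leq2e^{-t^2/(2c)}+\delta/c$. The same argument applies to
$(-S,-S',-\xi)$. $\Box$

\begin{theorem}[Cross-validation stability]\label{main}
Assume $\mathcal{H}$, and let the algorithm be weakly or strongly
$(\lambda,\delta,d,\Q)$ stable. For $\varepsilon\geq0$, put
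$\pi(\varepsilon):=\Pr(|\Rcv-\Rn|\geq\varepsilon+\beta)$. Then
\begin{equation}\label{A}
\pi(\varepsilon)\leq2\exp(-2np_n\varepsilon^2)+\delta.
\end{equation}
If $d=d_\infty$, then also
\begin{equation}\label{B}
\pi(\varepsilon)\leq4\exp\Big(-\frac{\varepsilon^2}{16\beta+2/n}\Big)+(2n+1)\delta,
\end{equation}
and consequently, for every $u\geq\max(3\beta,1/n)$,
\begin{equation}\label{C}
\pi(\varepsilon)\leq4\Big(\exp\Big(-\frac{\varepsilon^2}{8nu^2}\Big)+\frac{n}{u}\,\delta\Big).
\end{equation}
\end{theorem}

\noindent Inequality (\ref{A}) is (\ref{C1}). Inequality (\ref{C}) with
$u=5\beta+\alpha'\geq1/n$ gives (\ref{C2}), since the left side of (\ref{C2}) is
at most $\pi(\varepsilon)$ and $\delta/u\leq\delta'/\alpha'$. For the same
reasons, (\ref{C2}) holds for all values of the parameters once $5\beta+\alpha'$
is replaced by $\max(5\beta+\alpha',1/n)$. The variant announced in the
introduction of \cite{Cor10} corresponds to $\alpha=1$ and $u=9\beta$.

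\bigskip

\noindent{\bfseries Proof}

\noindent Put
\[
S:=\E_U(\PP^{ts}_U-\PP)\psi_U\in[-1,1].
\]
If $\D_n$ is good, then $|\Rcv-\Rn-S|=|\E_U\PP(\psi_U-\psi_n)|<\beta$. Therefore
\begin{equation}\label{red}
\pi(\varepsilon)\leq\Pr(|S|>\varepsilon)+\delta.
\end{equation}

\begin{enumerate}
\item \textbf{General distance.}
Fix $U$ and condition on its training observations. Then
$(\PP^{ts}_U-\PP)\psi_U$ is a centred mean of $np_n$ independent variables in
$[0,1]$. By Lemma \ref{hoef}, its Laplace transform at $s$ is at most
$e^{s^2/(8np_n)}$. By convexity, $\E e^{sS}$ obeys the same bound. Markov's
inequality with $s=\pm4np_n\varepsilon$, together with (\ref{red}), gives
(\ref{A}).

\item \textbf{Uniform distance: exchange one test observation.}
Independently of $\D_n$, draw $V\sim\Q$ and a uniformly chosen test index $I$ of
$V$. Draw $Z'\sim\PP$ independently of $(\D_n,V,I)$. Let $\D_n'$ be $\D_n$ with
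$Z_I$ replaced by $Z'$, and let $S'$ and $\PP_n'$ be computed from $\D_n'$. Since
$I$ is a test index, \emph{the function $h:=\psi_V$ is the same for both
samples}. Put
\[
\xi:=h(Z_I)-h(Z')\in[-1,1].
\]
Averaging over $Z'$, $I$ and $V$ gives $\E(\xi\mid\D_n)=S$, hence
$\E(\xi\mid S)=S$. Given $(V,I)$, exchanging $Z_I$ and $Z'$ preserves the law of
the observations and turns $(S,S',\xi)$ into $(S',S,-\xi)$.

With probability at least $1-2\delta$, both samples are good. In that case
$d_\infty(\psi_U,h)\leq d_\infty(\psi_U,\psi_n)+d_\infty(\psi_n,\psi_V)\leq2\beta$
for every $U$ in the support of $\Q$, and (\ref{sym}) yields
\[
|S-(\PP_n-\PP)h|=|\E_U(\PP^{ts}_U-\PP)(\psi_U-h)|\leq4\beta.
\]
Likewise $|S'-(\PP_n'-\PP)h|\leq4\beta$. As $(\PP_n-\PP_n')h=\xi/n$, we get
\[
|S-S'|\leq c:=8\beta+1/n.
\]
Lemma \ref{tail} and (\ref{red}) now give (\ref{B}), because $1/c\leq n$.

\item \textbf{Comparison of constants.}
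If $u\leq1$, then (\ref{B}) implies (\ref{C}), since
$16\beta+2/n\leq8u\leq8nu^2$ and $2n+1\leq4n/u$. If $u>1$, then (\ref{C}) is
trivial: its right side exceeds $1$ for $\varepsilon\leq1$, and its left side
vanishes for $\varepsilon>1$. $\Box$
\end{enumerate}

\noindent Stability may also be assumed one split at a time.

\begin{corollary}[Stability for each split]
Assume $\mathcal{H}$, and suppose that $\Pr(d(\psi_U,\psi_n)\geq\beta)\leq\delta$
for each of the $\kappa(n)$ vectors $U$ in the support of $\Q$. Then the
conclusions of Theorem \ref{main} hold with $\kappa(n)\delta$ in place of
$\delta$.
\end{corollary}

\noindent{\bfseries Proof}

\noindent By a union bound, $\D_n$ is good with probability at least
$1-\kappa(n)\delta$. $\Box$

\begin{example}[The term $1/n$ is necessary]\label{ex}
Let $X$ be uniform on $[0,1]$ and $Y$ an independent fair coin in $\{0,1\}$.
Take the $0$--$1$ loss and the algorithm that always predicts $0$. It is
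strongly stable for $d_\infty$ and every $\lambda>0$, with $\delta=\delta'=0$.
By (\ref{sym}), $\Rcv-\Rn=\frac1n\sum_iY_i-\frac12$.

Fix $\theta,x>0$, choose $\lambda$ and $\alpha'$ so that
$5\beta=\alpha'=\theta/(2n)$, and let $\varepsilon=x/\sqrt n$. As $n\to\infty$,
inequality (\ref{C2}) and the central limit theorem would give
\[
\Pr(|N|\geq2x)\leq4\exp(-x^2/(8\theta^2))
\]
for a standard normal $N$. The left side is $\exp(-(2+o(1))x^2)$ as
$x\to\infty$, so this fails whenever $\theta<1/4$. Thus the threshold in the
condition $5\beta+\alpha'\geq1/n$ cannot be lowered by more than a factor $4$.
We have not tried to find its best value.
\end{example}

\subsection{Results for the $L_1$ norm}

\noindent The same pair of samples controls the mean error.

\begin{corollary}[$L_1$ norm]
Under the hypotheses of Theorem \ref{main} with $d=d_\infty$,
\[
\E|\Rcv-\Rn|\leq\beta+\delta+\sqrt{4\beta+\frac1{2n}+2\delta}.
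\]
\end{corollary}

\noindent{\bfseries Proof}

\noindent The quantity $|\Rcv-\Rn-S|$ is at most $\beta$ on good samples and at
most $1$ on all samples, so its mean is at most $\beta+\delta$. With the
notation of step 2, and as in \cite[Theorem 1.5(i)]{Cha07},
\[
(\E|S|)^2\leq\E S^2=\E(\xi S)=\tfrac12\E\big(\xi(S-S')\big)\leq c/2+2\delta.
\qquad\Box
\]

\noindent We draw three conclusions.

\begin{itemize}
\item The strong and weak forms of stability give the same bounds, by the same
proof.

\item Symmetry enters only through (\ref{sym}). Step 1 does not use it, so
(\ref{A}) also holds for hold-out cross-validation.

\item For the uniform distance, symmetric cross-validation is consistent as soon
as $\beta\to0$ and $\delta\to0$, whatever the size of the test set. The right
side of (\ref{C2}) tends to zero only if $\sqrt n\,\beta\to0$.
\end{itemize}

\begin{thebibliography}{McD89}\small

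\bibitem[AS17]{AS17} K. Abou-Moustafa and C. Szepesv\'ari. An a priori
exponential tail bound for $k$-folds cross-validation. arXiv:1706.05801, 2017.

\bibitem[AB15]{AB15} R. Arratia and P. Baxendale. Bounded size bias coupling: a
Gamma function bound, and universal Dickman-function behavior. \emph{Probab.
Theory Related Fields} 162, 2015. arXiv:1306.0157.

\bibitem[AV22]{AV22} B. Avelin and L. Viitasaari. Concentration inequalities for
leave-one-out cross-validation. arXiv:2211.02478, 2022.

\bibitem[BE02]{BE02} O. Bousquet and A. Elisseeff. Stability and generalization.
\emph{J. Mach. Learn. Res.} 2:499--526, 2002.

\bibitem[BKZ20]{BKZ20} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper
bounds for uniformly stable algorithms. \emph{COLT}, 2020.

\bibitem[Cha07]{Cha07} S. Chatterjee. Stein's method for concentration
inequalities. \emph{Probab. Theory Related Fields} 138:305--321, 2007.

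\bibitem[Com15]{Com15} R. Combes. An extension of McDiarmid's inequality.
arXiv:1511.05240, 2015.

\bibitem[CGJ18]{CGJ18} N. Cook, L. Goldstein and T. Johnson. Size biased
couplings and the spectral gap for random regular graphs. \emph{Ann. Probab.}
46, 2018. arXiv:1510.06013.

\bibitem[Cor10]{Cor10} M. Cornec. Concentration inequalities of the
cross-validation estimate for stable predictors. arXiv:1011.5133, 2010.

\bibitem[DW79]{DW79} L. Devroye and T. Wagner. Distribution-free inequalities
for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory}
25:202--207, 1979.

\bibitem[FV18]{FV18} V. Feldman and J. Vondr\'ak. Generalization bounds for
uniformly stable algorithms. \emph{NeurIPS}, 2018. arXiv:1812.09859.

\bibitem[FV19]{FV19} V. Feldman and J. Vondr\'ak. High probability
generalization bounds for uniformly stable algorithms with nearly optimal rate.
\emph{COLT}, 2019. arXiv:1902.10710.

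\bibitem[Hoe63]{Hoe63} W. Hoeffding. Probability inequalities for sums of
bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem[Kut02]{Kut02} S. Kutin. Extensions to McDiarmid's inequality when
differences are bounded with high probability. Technical report, University of
Chicago, 2002.

\bibitem[KN02]{KN02} S. Kutin and P. Niyogi. Almost-everywhere algorithmic
stability and generalization error. \emph{UAI}, 2002. arXiv:1301.0579.

\bibitem[Lei25]{Lei25} J. Lei. A modern theory of cross-validation through the
lens of stability. arXiv:2505.23592, 2025.

\bibitem[McD89]{McD89} C. McDiarmid. On the method of bounded differences.
\emph{Surveys in Combinatorics}, 148--188, 1989.

\bibitem[NN26]{NN26} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment
and generalization bounds for uniformly stable algorithms. arXiv:2608.09870,
2026.

\bibitem[RW78]{RW78} W. Rogers and T. Wagner. A finite sample distribution-free
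performance bound for local discrimination rules. \emph{Ann. Statist.}
6:506--514, 1978.

\bibitem[Ste86]{Ste86} C. Stein. \emph{Approximate Computation of Expectations}.
IMS Lecture Notes--Monograph Series 7, 1986.

\bibitem[War16]{War16} L. Warnke. On the method of typical bounded differences.
\emph{Combin. Probab. Comput.} 25, 2016. arXiv:1212.5796.

\end{thebibliography}

\section{Appendix}

\subsection{Hoeffding's lemma}

\begin{lemma}[Hoeffding \cite{Hoe63}]\label{hoef}
If $W$ takes values in $[0,1]$, then $\E e^{s(W-\E W)}\leq e^{s^2/8}$ for all
real $s$.
\end{lemma}

\noindent{\bfseries Proof}

\noindent We recall the standard argument. The function
$\Lambda(s)=\ln\E e^{s(W-\E W)}$ satisfies $\Lambda(0)=\Lambda'(0)=0$. Its second
derivative is the variance of $W$ under the probability with density
proportional to $e^{sW}$, and a variable in $[0,1]$ has variance at most $1/4$.
Taylor's formula gives $\Lambda(s)\leq s^2/8$. $\Box$

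\end{document}
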